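# Counting Modes: The Sample Complexity of Score-based Generative Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to learn the scores of a distribution on $\mathbb R^d$ when $d$ is large and the early stopping time is fixed. On the exponential scale, the answer is the number of modes that survive the noise. This is the largest $N$ for which the data can be sorted into cells of mass at most $1/N$ whose labels can be guessed from a noisy sample with probability $e^{-o(d)}$. Assuming only that the data have norm $O(\sqrt d)$, we show that denoising score matching over a suitable class reaches exponentially small error from $Ne^{o(d)}$ samples. A matching local minimax lower bound holds around every distribution, at all but countably many stopping times. Thus exponential multimodality is the only source of exponential sample complexity. For $\alpha$-sub-Gaussian distributions we find a phase transition in the signal-to-noise ratio $s=\alpha^2/t_0$. The optimal exponent equals $\frac12\log(1+s)$, which is that of the kernel estimator, exactly when $s\ge e-1$. We compute it for all $s\ge1.4$ and show that it is $s^2/16+O(s^3)$ as $s\to0$.

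## 1 Introduction

A score-based generative model (SGM) adds Gaussian noise to its training data, learns the gradient of the log-density at each noise level, and samples by reversing the noise [1]. The sampler is accurate when the learned scores are [2], so the statistical cost of the method is the cost of score estimation. This paper addresses two questions about that cost.

*Which distributions make score estimation exponentially expensive in the dimension? Without structural assumptions, can any method do substantially better than smoothing the training set?*

In fixed dimension, much is known about minimax rates [3–6]. Our starting point is the work of Fu and Lee [7], who assume only that the data are sub-Gaussian. They bound the score matching loss of a regularized kernel estimator by $\tilde O(n^{-1}t_0^{-d/2})$, and they study networks that imitate it when $d\lesssim\sqrt{\log n}$. They leave the curse of dimensionality open. Existing ways around the curse impose structure, such as a small intrinsic dimension [8, 9] or a density of Barron type [10].

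Less is known when $d$ grows. The smoothed empirical measure of a sub-Gaussian law is accurate after $e^{O(d)}$ samples [11, 12], and it needs exponentially many even for Gaussian data (compare [13]). This does not show that other estimators need as many. The closest work is that of Baliga [14]. It finds subexponential sample sizes when the log-density has bounded curvature and every Gaussian posterior has bounded covariance. It also gives a sub-Gaussian family, built from separated bumps, that needs $e^{cd}$ samples. These results do not identify which distributions are hard, or with what exponent. Table 1 compares them with ours.

**Table 1.** Guarantees at a fixed noise level.

| Paper | Assumption | Guarantee |
|---|---|---|
| [4, 7] | sub-Gaussian, small $d$ | loss $\tilde O(n^{-1}t_0^{-d/2})$ |
| [11] | sub-Gaussian | $e^{O(d)}$ samples |
| [14] | bounded curvature and posterior covariance | $e^{\Theta(\log^2d)}$ samples |
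| Theorems 2, 3 | norm $O(\sqrt d)$ | (number of modes) $\cdot\,e^{\pm o(d)}$ samples |
| Corollary 2 | mixture of $M$ log-concave or log-Sobolev laws | $Me^{o(d)}$ samples |
| Theorem 4 | sub-Gaussian | optimal exponent, with a transition at $s=e-1$ |

### 1.1 Our contributions

**Score approximation and estimation.** The scores of all distributions with at most $N$ modes are approximated by one family of log-cardinality $Ne^{o(d)}$ (Theorem 1). Denoising score matching over this family learns each of them (Theorem 2). No smoothness, isoperimetry or low-dimensional structure is assumed, either globally or within a mode.

**A matching lower bound.** Every distribution with $N$ modes has mild reweightings that cannot be learned from substantially fewer than $N$ samples, even when the distribution itself is known (Theorem 3).

**Sub-Gaussian distributions.** On the class of [7], kernel smoothing has the optimal exponent for $s\ge e-1$ and is exponentially wasteful for $s<e-1$ (Theorem 4).

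Section 2 sets up the problem, Section 3 states the results, and Section 4 outlines the arguments. Section 5 discusses limitations. Complete proofs are in the appendix, and they use no result of [7].

## 2 Preliminaries and Background

### 2.1 Notations and definitions

Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. We write $\mu_t=\mu*\varphi_t$ and identify this measure with its density. Logarithms are natural, $Z$ is a standard Gaussian vector, and $I(\cdot\,;\cdot)$ is mutual information. The constants $c,C>0$ and the threshold implicit in "large $d$" depend only on parameters declared fixed. They never depend on the distribution or on the sample size.

### 2.2 Score-based generative models

**Forward process.** Let $(X_t)$ be a Brownian motion started from $X_0\sim P$. The Ornstein–Uhlenbeck process of [7] is $e^{-u}X_{e^{2u}-1}$, and the losses below are the same in both parametrizations.

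**Score matching.** Fix an early stopping time $t_0>0$. The score matching loss of a vector field $\phi$ is

$$\mathcal L_P(\phi)=\frac12\int_{t_0}^\infty \mathbb E\,|\phi(X_t,t)-\nabla\log P_t(X_t)|^2\,dt .$$

The denoising loss at a data point $x$ is $\ell(\phi,x)=\mathcal L_{\delta_x}(\phi)$. Put $\phi_Q(y,t)=\nabla\log Q_t(y)$. For laws with finite second moments, the relative de Bruijn identity [15] states that

$$\mathcal L_P(\phi_Q)=\mathrm{KL}(P_{t_0}\|Q_{t_0}).\tag{1}$$

The reverse diffusion driven by $\phi_Q$ and started from $\mathcal N(0,TI_d)$ has output law converging to $Q_{t_0}$ in total variation (TV) as $T\to\infty$.

**Problem statement.** Let $\mathcal C=(\mathcal C_d)$ be a sequence of classes of laws on $\mathbb R^d$. Let $n_d^*$ be the least number $n\ge1$ of i.i.d. samples from which some estimator achieves $\sup_{P\in\mathcal C_d}\mathbb E\,\mathcal L_P(\hat\phi)\le1$. We study the exponent

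$$\mathsf E(\mathcal C,t_0)=\limsup_{d\to\infty}\frac1d\log n_d^* .$$

## 3 Main Results

### 3.1 Assumptions

We assume only that $P$ belongs to

$$\mathcal P_B=\{P:\ \mathbb E_P\exp(|X|^2/B^2)\le e^d\}$$

for a fixed $B$. This class contains every law on the ball of radius $B\sqrt d$ and every centered $(B/2)$-sub-Gaussian law.

**Definition 1 (Number of modes).** For $\delta,t>0$, let $\mathsf N_\delta(P,t)$ be the supremum of all $N\ge1$ with the following property. There are finitely many disjoint Borel sets $A_j$ and disjoint Borel sets $D_j$ such that

$$\max_jP(A_j)\le\frac1N\qquad\text{and}\qquad\sum_j\Pr(X_0\in A_j,\ X_t\in D_j)\ge e^{-\delta d}.$$

We call the sum the *agreement probability*.

These modes need not be local maxima of a density. They are labels that remain readable after noise is added. The quantity $\log\mathsf N_\delta$ is a one-shot relaxation of the Gács–Körner common information of $X_0$ and $X_t$ [16], in the agreement formulation of Bogdanov and Mossel [17].

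### 3.2 Score approximation and estimation

**Theorem 1 (Score approximation).** *Fix $B$, $0<t_*<t_0$ and $\delta\in(0,1)$. For large $d$ and every $N\ge1$, there is a finite set $\mathcal Q_N\subset\mathcal P_B$ with $\log|\mathcal Q_N|\le Ne^{3\delta d/4}$ such that*

$$\min_{Q\in\mathcal Q_N}\mathcal L_P(\phi_Q)\le e^{-cd}$$

*for every $P\in\mathcal P_B$ with $\mathsf N_\delta(P,t_*)\le N$.*

**Theorem 2 (Score and distribution estimation).** *In the same setting, let $N=ne^{-\delta d}\ge1$, and let $\hat Q$ minimize $\sum_{i=1}^n\ell(\phi_Q,x^{(i)})$ over $Q\in\mathcal Q_N$. For every $P\in\mathcal P_B$ with*

$$n\ge e^{\delta d}\,\mathsf N_\delta(P,t_*),$$

*we have $\mathbb E\,\mathcal L_P(\phi_{\hat Q})\le e^{-cd}$ and $\mathbb E\,\mathrm{TV}(P_{t_0},\hat Q_{t_0})\le e^{-cd}$.*

The estimator does not need to know the number of modes.

### 3.3 A matching lower bound

A single known law costs no samples, so a lower bound must involve a neighborhood. We use the reweightings $Q\le e^{\varepsilon d}P$.

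**Theorem 3 (Lower bound around every distribution).** *Fix $B,t_0$ and $\varepsilon\in(0,1)$. There is $\delta>0$ such that, for large $d$, every $P\in\mathcal P_B$ and every $1\le n\le e^{-\varepsilon d}\mathsf N_\delta(P,t_0)$,*

$$\inf_{\hat\phi}\ \sup_{Q\le e^{\varepsilon d}P}\ \mathbb E_{Q^{\otimes n}}\,\mathcal L_Q(\hat\phi)\ge\frac{\varepsilon d}{5}.$$

*The minimax TV risk for estimating $Q_{t_0}$ over the same set is at least $c$.*

For $\mathcal C_d\subset\mathcal P_B$, let $\mathcal C_d^\varepsilon$ consist of all laws $Q\le e^{\varepsilon d}P$ with $P\in\mathcal C_d$. Define the mode exponent

$$\mathsf R(\mathcal C,t)=\lim_{\delta\downarrow0}\ \limsup_{d\to\infty}\ \frac1d\log\sup_{P\in\mathcal C_d}\mathsf N_\delta(P,t).$$

It is nonincreasing in $t$.

**Corollary 1 (The exponent of an arbitrary class).** *For every such $\mathcal C$ and every $t>0$,*

$$\mathsf R(\mathcal C,t)\le\lim_{\varepsilon\downarrow0}\mathsf E(\mathcal C^\varepsilon,t)\le\mathsf R(\mathcal C,t-).$$

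*The three quantities are therefore equal for all but countably many $t$.*

We say that $\mu$ satisfies $\mathrm{LSI}(\sigma^2)$ if $\mathrm{KL}(\nu\|\mu)\le\frac{\sigma^2}2\int|\nabla\log\frac{d\nu}{d\mu}|^2d\nu$ for all $\nu$ with a smooth density with respect to $\mu$.

**Corollary 2 (Mixtures).** *Fix $B,t_0,\sigma,\varepsilon>0$. Let $P\in\mathcal P_B$ be a mixture of $M$ laws, each of which is log-concave or satisfies $\mathrm{LSI}(\sigma^2)$. For small enough fixed $\delta$ and large $d$, the conclusions of Theorem 2 hold whenever $n\ge Me^{\varepsilon d}$.*

### 3.4 The exponent for sub-Gaussian distributions

Let $\mathcal S_d$ be the class of laws with $\mathbb Ee^{\langle u,X\rangle}\le e^{\alpha^2|u|^2/2}$ for all $u$. By scaling, its two exponents depend only on $s=\alpha^2/t_0$, and we write them as $\mathsf E(s)$ and $\mathsf R(s)$. Define

$$\Gamma(s,\theta)=\max\{r\ge0:\ 2r+\theta(S-2r)_+\le\log(1+sS)\ \text{ for some }S\in[0,1]\}.$$

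**Theorem 4 (Sub-Gaussian distributions).** *For every $s>0$, we have $\mathsf R(s-)\le\mathsf E(s)\le\mathsf R(s+)$ and*

$$\Gamma\big(s,\log(1+s)\big)\le\mathsf E(s)\le\Gamma\big(s,1-e^{-s}\big).\tag{2}$$

*In particular:*

1. *$\mathsf E(s)=\frac12\log(1+s)$ if $s\ge e-1$, and $\mathsf E(s)<\frac12\log(1+s)$ otherwise.*
2. *For $1.4\le s\le e-1$, $\mathsf E(s)=S_*/2$, where $S_*$ is the positive root of $S=\log(1+sS)$.*
3. *$\mathsf E(s)=s^2/16+O(s^3)$ as $s\to0$.*

**Remark 1 (The cost of memorization).** The empirical score generates the smoothed training set. That law is concentrated on $n$ balls of radius about $\sqrt{t_0d}$. By comparing volumes, its TV distance from the smoothed Gaussian $\mathcal N(0,(\alpha^2+t_0)I_d)$ tends to one when $n\le e^{rd}$ and $r<\frac12\log(1+s)$. Above this rate it is consistent on $\mathcal S_d$, by soft covering [18]. At $s=1$ this exponent is about $0.347$, whereas (2) gives $0.097\le\mathsf E(1)\le0.124$.

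## 4 Proof Sketch

### 4.1 Proof sketch of Theorems 1 and 2

**Few modes imply fast mixing.** Consider the Markov chain that adds noise and then samples the posterior, known as the proximal sampler [19, 20]. After a bounded number of steps it retains at most $\log\mathsf N_\delta+\delta d$ nats about its starting point. Otherwise, level sets of its transition densities would produce too many modes. Extracting small non-expanding sets from a slow random walk is an idea we take from Arora, Barak and Steurer [21].

**A small part of the distribution is simple.** Using two Moreau envelopes, we find a density with Lipschitz score that is dominated by $e^{o(d)}$ times the noisy data density. Its chain is nearly a polynomial function of Gaussian noise. By mixing and soft covering [18], this density is close to a mixture of $Ne^{o(d)}$ polynomial generators.

**From one part to the whole.** Reverse hypercontractivity lets us remove the data points explained by that part and repeat. This gives an upper envelope of mass $e^{o(d)}$ with a short description. A spectral argument then covers, in $L^1$, all members of the class that share an envelope.

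### 4.2 Proof sketch of Theorems 3 and 4

Modes form an error-correcting code. A random subcode has lower output entropy than the full code, and an estimator that has seen few of its words must pay this difference. For sub-Gaussian data, locating a posterior mean at $m$ costs at least $|m|^2/(2\alpha^2)$ nats, which limits the possible codes. Random rotations turn these codes into hard instances that are exactly sub-Gaussian.

## 5 Conclusion and Discussion

### 5.1 Conclusion

At a fixed noise level, the exponential part of the sample complexity of score estimation is a count of modes. All remaining complexity of the distribution costs a subexponential factor.

### 5.2 Limitations and future work

**Computation.** The family $\mathcal Q_N$ is not efficiently searchable, and we do not bound the size of networks that evaluate its scores.

**Asymptotics.** Our constants deteriorate rapidly as $\delta\to0$ or $t_*\to t_0$. We do not treat stopping times that shrink with $d$.

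**Low signal-to-noise ratio.** For $s<1.4$, Theorem 4 characterizes and brackets the sub-Gaussian exponent but gives no closed form.

# Appendix

## A Standard Facts and Elementary Lemmas

We use the following known results.

- **(F1)** $\mathrm{KL}(\mu_t\|\nu_t)\le W_2^2(\mu,\nu)/(2t)$, by joint convexity.
- **(F2)** If $Z,Z'$ are standard Gaussian vectors with correlation $\rho\in(0,1)$ and $f,g$ take values in $[0,1]$, then
$$(\mathbb Ef\,\mathbb Eg)^{1/(1-\rho)}\le\mathbb Ef(Z)g(Z')\le(\mathbb Ef\,\mathbb Eg)^{1/(1+\rho)}.$$
These follow from reverse and forward hypercontractivity [22, 23].
- **(F3)** $W_2^2(\nu,\mathcal N(x,tI_d))\le2t\,\mathrm{KL}(\nu\|\mathcal N(x,tI_d))$ [24].
- **(F4)** If $\mathbb E|X|^2=Sd$ and $Y_u=\sqrt uX+Z$, then $I(X;Y_u)\le\frac d2\log(1+uS)$ and $\frac d{du}I(X;Y_u)=\frac12\big(Sd-\mathbb E|\mathbb E[X|Y_u]|^2\big)$ [25].
- **(F5)** If $\mu$ satisfies $\mathrm{LSI}(\sigma^2)$, then $\mathrm{KL}(\nu_t\|\mu_t)\le\frac{\sigma^2}{\sigma^2+t}\mathrm{KL}(\nu\|\mu)$ [20]. By the Bakry–Émery criterion, this applies to $\sigma^{-2}$-strongly log-concave laws.

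For $P\in\mathcal P_B$, the inequalities of Jensen and Markov give

$$\mathbb E|X|^2\le B^2d,\qquad\mathbb Ee^{|X|^2/(B^2d)}\le e,\qquad P(|X|^2>2B^2d)\le e^{-d}.\tag{3}$$

**Lemma 1.**

*(a) $\mathsf N_\delta(P,t)$ is nondecreasing in $\delta$ and nonincreasing in $t$.*

*(b) If $P(H)\ge e^{-\varepsilon d}$, then $\mathsf N_\delta(P(\cdot|H),t)\le\mathsf N_{\delta+\varepsilon}(P,t)$.*

*(c) If $Q\le e^{\delta d}P$ and $e^{\delta d}\ge2$, then $\mathsf N_\delta(Q,t)\le e^{2\delta d}\mathsf N_{3\delta}(P,t)$.*

*Proof.* (a) Monotonicity in $\delta$ is clear. For $t'>t$, fix the most favorable value of the independent increment $X_{t'}-X_t$ and translate the sets $D_j$.

(b) Intersect each $A_j$ with $H$.

(c) Remove $\{dQ/dP<e^{-2\delta d}\}$ from each $A_j$. The remaining cells have $P$-mass at most $e^{2\delta d}/N$. Their agreement probability is at least $e^{-\delta d}-e^{-2\delta d}\ge e^{-2\delta d}$ under $Q$, hence at least $e^{-3\delta d}$ under $P$. ∎

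**Lemma 2.** *For $P,Q\in\mathcal P_B$, $\ \mathrm{KL}(P_{t_0}\|Q_{t_0})\le Cd\,\|P_{t_0}-Q_{t_0}\|_1^{1/2}$.*

*Proof.* Let $p=P_{t_0}$ and $q=Q_{t_0}$. Jensen's inequality gives $\log(p/q)(y)\le(|y|^2+B^2d)/t_0$. Since $q\log(p/q)\le p-q$, the divergence is at most $\int(p-q)_+\big(1+\log(p/q)\big)$. Apply Cauchy–Schwarz, using $(p-q)_+\le p$ and (3). ∎

## B Score Approximation and Estimation

Throughout B.1–B.4, fix $b>0$ and $\delta,\tau\in(0,1)$. We call a law *bounded* if it is supported in the ball of radius $b\sqrt d$.

### B.1 Few modes imply fast mixing

Given a positive probability density $\pi$ and a step size $\eta\in(0,1]$, define a stationary Markov chain by

$$V_0\sim\pi,\qquad Y_k=V_k+\sqrt\eta Z_k,\qquad V_{k+1}\sim\pi(v\,|\,Y_k)\propto\pi(v)\varphi_\eta(Y_k-v).$$

For $k\ge1$, let $f_k(u,\cdot)$ be the density of $V_k$ given $V_0=u$, relative to $P_1$. For $k\ge0$, let $g_k(u,\cdot)$ be the density of $Y_k$ given $V_0=u$, relative to $P_{1+\eta}$.

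**Lemma 3.** *Fix $\eta$ and put $a=e^{\delta\eta d/60}$. There is $L=L(b,\delta,\eta)$ such that the following holds for large $d$. If $P$ is bounded, $\pi\le aP_1$, and $e^{\delta d}\mathsf N_\delta(P,1)\le M<\infty$, then*

$$\Pr\big(f_L(V_0,V_L)>M\big)\le1/a .$$

*Proof.* Suppose the conclusion fails. We construct more modes than $P$ has.

**Step 1: Some noising step loses little information.** By stationarity,

$$\int f_k(u,v)\,\pi(du)\le a,\qquad\int g_k(u,y)\,\pi(du)\le a.\tag{4}$$

Put $R_k=f_k(V_0,V_k)$ and $R_k'=g_k(V_0,Y_k)$, and consider the sequence $R_0',R_1,R_1',\dots,R_L$. The ratio of a later term to an earlier one has expectation at most $a$. Indeed, dividing by the earlier density makes $V_0$ independent of the chain from that time on, and then (4) applies. By Markov's inequality, no term exceeds $a^3$ times an earlier one, except with probability $4L^2a^{-2}$.

Since $P$ is bounded, $R_0'\le(2/\eta)^{d/2}\exp\big((|Y_0|+b\sqrt d)^2/2\big)$. Also $\Pr(|Y_0|>(b+5)\sqrt d)\le ae^{-3d}\le a^{-2}$. Hence $R_0'\le e^{\Lambda d}$ except with probability $a^{-2}$, for some $\Lambda=\Lambda(b,\eta)$. Take $L=4+\lceil60\Lambda/(\delta\eta)\rceil$.

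With probability at least $1/(2a)$, all these bounds hold and $R_L>M$. On this event every term lies in $[Ma^{-3},a^3e^{\Lambda d}]$, and $Ma^{-3}\ge1$. Moreover, $R_k'\ge a^{-4}R_k$ for some $1\le k<L$. Otherwise $R_{k+1}<R_k/a$ for every such $k$, which gives $R_L<a^{4-L}e^{\Lambda d}\le1$.

There are $O(d)$ choices of $k$ and of a dyadic range for $R_k$. So for some $k$ and some $z\ge Ma^{-3}$,

$$\Pr(z\le R_k\le2z,\ R_k'\ge za^{-4})\ge2a^{-2}.\tag{5}$$

**Step 2: Small sets that survive this step.** Define

$$S_u=\{f_k(u,\cdot)\ge za^{-4}\},\qquad S_u'=\{g_k(u,\cdot)\ge za^{-4}\},\qquad\beta=a^5/z.$$

Then $P_1(S_u)\le\beta$ and $P_{1+\eta}(S_u')\le\beta$. By (4), for $u\sim\pi$, any given point lies in $S_u$ with probability at most $\beta$, and the same holds for $S_u'$. Since $f_k\le2z$ on the event in (5),

$$\int\Pr(X_1\in S_u,\ X_{1+\eta}\in S_u')\,\pi(du)\ge a^{-2}/z=\beta a^{-7}.\tag{6}$$

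**Step 3: Passing to the clean data.** Given $X_0=x$, the two noises have correlation $\rho=(1+\eta)^{-1/2}$. Put $\gamma=(1-\rho)/(1+\rho)\ge\eta/6$. By (F2) and the AM–GM inequality, the conditional probability of the event in (6) is at most

$$\tfrac12\Pr(X_1\in S_u|x)^{1+\gamma}+\tfrac12\Pr(X_{1+\eta}\in S_u'|x)^{1+\gamma}.$$

Thus for one of the choices $(t,D_u)=(1,S_u)$ or $(1+\eta,S_u')$, the function $h_u(x)=\Pr(X_t\in D_u|X_0=x)$ satisfies $\iint h^{1+\gamma}\,dP\,d\pi\ge\beta a^{-7}$. The integral of $h$ in either variable alone is at most $\beta$.

Let $\zeta=a^{-8/\gamma}$ and $A_u=\{h_u\ge\zeta\}$. The region $h<\zeta$ contributes at most $\beta a^{-8}$ to the double integral. Therefore

$$\int\Pr(X_0\in A_u,X_t\in D_u)\,\pi(du)\ge\beta a^{-8},\qquad P(A_u)\le\frac\beta\zeta,\qquad\pi\{u:x\in A_u\}\le\frac\beta\zeta .$$

**Step 4: Making the sets disjoint.** Draw $m=\lceil\zeta/(4\beta)\rceil$ independent points $u_j\sim\pi$. From each $A_{u_j}$ remove all other $A_{u_i}$, and do the same for the sets $D_{u_j}$. A given pair in $A_{u_j}\times D_{u_j}$ is removed with probability at most $(m-1)(\beta/\zeta+\beta)\le1/2$. So some draw has agreement probability at least

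$$\tfrac12m\beta a^{-8}\ge\zeta a^{-9}\ge a^{-57/\eta}\ge e^{-\delta d}.$$

Its cells have mass at most $\beta/\zeta\le a^8/(\zeta M)\le e^{\delta d}/(aM)$. Hence $\mathsf N_\delta(P,t)\ge a\,\mathsf N_\delta(P,1)$, which contradicts Lemma 1(a). ∎

### B.2 A smooth part of the distribution

**Lemma 4.** *Fix $\omega\in(0,1)$. There is a finite set of step sizes in $(0,\omega)$, depending only on $b,\delta,\omega$, with the following property. For every bounded $P$, there are a step size $\eta$ in this set and a positive probability density $\pi\le e^{\delta\eta d/60}P_1$ such that, for all $y$, the function $U_y=-\log\pi(\cdot|y)$ is $\frac1{2\eta}$-strongly convex and has a $\frac2\eta$-Lipschitz gradient.*

*Proof.* The function $\psi(y)=\log P_1(y)+|y|^2/2$ is convex, and $\nabla\psi(y)=\mathbb E[X_0|X_1=y]$ has norm at most $b\sqrt d$. Its Moreau envelope is

$$\psi_\lambda(y)=\min_w\Big\{\psi(w)+\frac{|y-w|^2}{2\lambda}\Big\}=\sup_x\Big\{\langle x,y\rangle-\psi^*(x)-\frac\lambda2|x|^2\Big\},$$

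where $\psi^*$ is the convex conjugate. The envelope is convex in $y$, with a $\lambda^{-1}$-Lipschitz gradient. The second formula shows that it is convex in $\lambda\ge0$ and that $0\le\psi-\psi_\lambda\le\lambda b^2d/2$.

Hence $\chi_\lambda=\psi-2\psi_\lambda+\psi_{2\lambda}$ is nonnegative. With $\Delta(\lambda)=\lambda^{-1}\int(\psi-\psi_\lambda)\,dP_1\in[0,b^2d/2]$, we have

$$\int\chi_\lambda\,dP_1=2\lambda\big(\Delta(\lambda)-\Delta(2\lambda)\big).$$

The differences telescope over $\lambda=\omega2^{-k}$ for $1\le k\le\lceil240b^2/\delta\rceil$. One of these values therefore satisfies $\int\chi_\lambda\,dP_1\le\delta\lambda d/240$.

Put $\eta=\lambda/4$ and $\pi\propto P_1e^{-\chi_\lambda}$. By Jensen's inequality the normalizing constant is at least $e^{-\delta\eta d/60}$, which gives the domination. Up to an additive constant,

$$U_y(v)=-2\psi_\lambda(v)+\psi_{2\lambda}(v)+\tfrac12|v|^2+\tfrac1{2\eta}|v-y|^2,$$

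which gives both curvature bounds. ∎

**Lemma 5.** *Let $\pi,\eta$ be as in Lemma 4, and fix $L$ and $\varepsilon>0$. There is an integer $k_0=k_0(\eta,L,\varepsilon)$ with the following property. For every $u$, the law of $V_L$ given $V_0=u$ is within $\varepsilon\sqrt d$ in $W_2$ of the law of $F(\xi)$, where $\xi\sim\mathcal N(0,I_{k_0d})$ and $F$ is a polynomial map of degree at most $k_0$.*

*Proof.* Put $\kappa=1/(2\eta)$. Starting from the minimizer of $U_y$, run $j$ steps of

$$v\leftarrow v-h\nabla U_y(v)+\sqrt{2h}\,\xi_i,\qquad h\le\eta/2,$$

with independent standard Gaussians $\xi_i$. Call the result $\Psi(y,\xi)$. By [26, Theorem 1 and (7)], its law is within

$$(1-\kappa h)^j\sqrt{d/\kappa}+6.6\sqrt{hd}$$

of $\pi(\cdot|y)$ in $W_2$. We can make this at most $2^{-L-1}\varepsilon\sqrt d$ with $h$ and $j$ independent of $d$.

Each gradient step is a $(1-\kappa h)$-contraction, and $\nabla U_y-\nabla U_{y'}=(y'-y)/\eta$. So the minimizer and all iterates are $2$-Lipschitz in $y$. They are also Lipschitz in $\xi$, with a constant independent of $d$.

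Replace every posterior draw of the chain by $\Psi$. Coupling the two chains step by step gives $W_2$ errors satisfying $e_{k+1}\le2e_k+2^{-L-1}\varepsilon\sqrt d$. Thus $V_L$ is within $\varepsilon\sqrt d/2$ of $\Phi(\xi)$, where $\Phi$ is a $C$-Lipschitz map from $\mathbb R^{O(d)}$ to $\mathbb R^d$.

The Jacobian of $\Phi$ has rank at most $d$, so its Hermite components satisfy $\sum_ii\|\Phi_i\|_{L^2}^2=\mathbb E\|\nabla\Phi\|_F^2\le C^2d$. Truncating at degree $k_0$ costs at most $C\sqrt{d/k_0}$ in $L^2$. Take $k_0$ large. ∎

**Lemma 6.** *Fix $\omega\in(0,1)$. For large $d$ and every $N\ge1$, there is a family $\mathcal G$ of laws with $\log|\mathcal G|\le Ne^{2\delta d}$ and the following property. Every bounded $P$ with $\mathsf N_\delta(P,1)\le N$ has some $G\in\mathcal G$ with*

$$\int\min(P_{1+\tau},G_\tau)\ge e^{-\omega d}.$$

*Proof.* Put $M=e^{\delta d}N$, $m=\lceil400M\rceil$ and $\varepsilon^2=\tau\omega/32$. Take $\pi,\eta$ from Lemma 4, then $a,L$ from Lemma 3, and then $k_0$ from Lemma 5. Note that $a\le e^{\omega d/2}$. Since $\eta$ ranges over a finite set, $k_0$ can be chosen independently of $P$.

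**The family.** Consider $m$-tuples $(F_1,\dots,F_m)$ of polynomial maps as in Lemma 5, with squared norm $m^{-1}\sum_j\mathbb E|F_j(\xi)|^2$. They form a Euclidean space of dimension at most $md(k_0d+1)^{k_0}$. Take a minimal $1$-net of its ball of radius $e^d$. Let $\mathcal G$ consist of the corresponding laws of $F_J(\xi)$, where $J$ is uniform on $\{1,\dots,m\}$. Then $\log|\mathcal G|\le md^{O(1)}\le Ne^{2\delta d}$.

**Soft covering.** Draw $u_1,\dots,u_m$ independently from $\pi$, and put $\mu=m^{-1}\sum_jf_L(u_j,\cdot)P_1$. Split $f_L$ according to whether it exceeds $M$. The average of the lower parts has variance at most $M\pi(v)/(mP_1(v))$ at $v$. The upper parts have expected mass at most $1/a$, by Lemma 3. Hence

$$\mathbb E\|\mu-\pi\|_1\le\sqrt{M/m}+2/a\le1/10.$$

The expected second moment of $\mu$ is at most $a(b^2+1)d$. So we may fix a draw with $\|\mu-\pi\|_1\le1/2$ and second moment at most $e^d$.

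**Conclusion.** Applying Lemma 5 to each component of $\mu$ gives $G\in\mathcal G$ with $W_2(\mu,G)\le2\varepsilon\sqrt d$. By (F1), $\mathrm{KL}(\mu_\tau\|G_\tau)\le\omega d/16$. The positive part of the log-ratio has mean at most $\mathrm{KL}+1$, so $E=\{\mu_\tau\le e^{\omega d/2}G_\tau\}$ has $\mu_\tau$-mass at least $3/4$. Finally,

$$\min(P_{1+\tau},G_\tau)\ge e^{-\omega d/2}\min(\pi_\tau,\mu_\tau)\mathbf 1_E,$$

and the right side has integral at least $e^{-\omega d/2}/2\ge e^{-\omega d}$. ∎

### B.3 Envelopes

Let $\mathcal M(N)$ be the class of bounded laws with $\mathsf N_{2\delta}(P,1)\le N$. In B.3 and B.4, put

$$t=1+2\tau,\qquad\rho=\sqrt{(1+\tau)/t},\qquad C_0=2/(1-\rho).$$

**Lemma 7.** *Fix $0<\omega\le\delta$. For large $d$, there is a family $\mathcal E$ of nonnegative functions, each of integral at most $2e^{(C_0+2)\omega d}$, with $\log|\mathcal E|\le4Ne^{(2\delta+2\omega)d}$. Every $P\in\mathcal M(N)$ has some $q\in\mathcal E$ with $\int(P_t-q)_+\le3e^{-\omega d}$.*

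*Proof.* We remove mass from $P$ in rounds. Let $H$ be the remaining set, initially $\mathbb R^d$, and suppose $P(H)>e^{-\omega d}$. By Lemma 1(b), Lemma 6 applies to $P'=P(\cdot|H)$ and gives some $G\in\mathcal G$.

Put $h=\min(1,G_\tau/P'_{1+\tau})$, so that $\int h\,dP'_{1+\tau}\ge e^{-\omega d}$. The set

$$H'=\{x\in H:\ \mathbb E[h(X_{1+\tau})|X_0=x]\ge e^{-\omega d}/2\}$$

then has $P'(H')\ge e^{-\omega d}/2$, and so $P(H')\ge e^{-2\omega d}/2$.

For $x\in H'$, let $w_x(y)=\mathbb E[h(X_{1+\tau})|X_0=x,X_t=y]$ and $E_x=\{w_x<e^{-C_0\omega d}\}$. By (F2),

$$e^{-C_0\omega d}\ge\mathbb E\big[h(X_{1+\tau})\mathbf 1_{E_x}(X_t)\,\big|\,x\big]\ge\Big(\tfrac12e^{-\omega d}\Pr(X_t\in E_x|x)\Big)^{1/(1-\rho)}.$$

Thus $\Pr(X_t\in E_x|x)\le2e^{-\omega d}$. We also have $1\le e^{C_0\omega d}w_x+\mathbf 1_{E_x}$ and

$$\int_{H'}\varphi_t(y-x)w_x(y)\,P(dx)\le\big((hP'_{1+\tau})*\varphi_\tau\big)(y)\le G_{2\tau}(y).$$

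Therefore $(\mathbf 1_{H'}P)_t$ is at most $e^{C_0\omega d}G_{2\tau}$ plus a nonnegative function of integral at most $2e^{-\omega d}P(H')$.

Remove $H'$ and repeat. After at most $2e^{2\omega d}$ rounds, the remaining mass is at most $e^{-\omega d}$. So we may take $\mathcal E$ to consist of all sums of at most $2e^{2\omega d}$ functions $e^{C_0\omega d}G_{2\tau}$ with $G\in\mathcal G$. ∎

### B.4 Metric entropy

It is essential below that $c_1$ does not depend on $\omega$.

**Lemma 8.** *There is $c_1=c_1(b,\delta,\tau)>0$ such that, for large $d$ and every $P\in\mathcal M(N)$, the set $\{(hP_t)*\varphi_{\tau t}:0\le h\le1\}$ has an $L^1$-net of radius $e^{-c_1d}$ and log-cardinality at most $Ne^{2\delta d}$.*

*Proof.* Rescale by $t^{-1/2}$. By Lemma 1(a), we may then assume $t=1$. Apply Lemma 3 with $\pi=P_1$, $\eta=\tau$ and $M=e^{\delta d}N$.

The operator $Tg(v)=\mathbb E[g(V_1)|V_0=v]$ is self-adjoint on $L^2(P_1)$ and satisfies $0\le T\le1$. Moreover,

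$$\|(gP_1)*\varphi_\tau\|_1^2\le\mathbb E\big(\mathbb E[g(V_0)|Y_0]\big)^2=\langle g,Tg\rangle.\tag{7}$$

The power $T^L$ has the symmetric kernel $f_L$. Let $T'$ have kernel $f_L\mathbf 1\{f_L\le M\}$. Then $\|T'\|\le1$ and $\|T'\|_{\rm HS}^2\le M$. Let $\Pi$ project onto the eigenvectors of $T'$ with eigenvalue greater than $1/a$. Its rank is at most $Ma^2$. For $|g|\le1$, Lemma 3 gives

$$\langle g,T^Lg\rangle\le\langle g,T'g\rangle+1/a\le\|\Pi g\|_2^2+2/a.\tag{8}$$

Choose a maximal family of functions $0\le h\le1$ whose projections are $a^{-1/2}$-separated. Its log-cardinality is at most $Ma^2\log(1+2\sqrt a)\le Ne^{2\delta d}$.

For any $h$, some member $h'$ makes (8) at most $3/a$ with $g=h-h'$. The spectral measure of $g$ has mass at most one, so Jensen's inequality gives $\langle g,Tg\rangle^L\le\langle g,T^Lg\rangle$. By (7), the net has radius at most $(3/a)^{1/(2L)}$. ∎

**Proposition 1.** *There is $\omega=\omega(b,\delta,\tau)\in(0,1)$ such that, for large $d$ and every $N\ge1$, the set $\{P_{t(1+\tau)}:P\in\mathcal M(N)\}$ is covered by at most $\exp(Ne^{3\delta d})$ balls of $L^1$-radius $5e^{-\omega d}$.*

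*Proof.* Let $\omega=\min(\delta,c_1)/(C_0+5)$. Assign to each $P\in\mathcal M(N)$ an envelope from Lemma 7, and fix one envelope $q$.

Among the laws assigned to $q$, select $P^1,P^2,\dots$ for as long as some choice increases $\int\min(q,\max_iP_t^i)$ by more than $e^{-\omega d}$. This stops after $m\le2e^{(C_0+3)\omega d}$ selections. Every $P$ assigned to $q$ then satisfies

$$\int\big(P_t-\max_iP_t^i\big)_+\le4e^{-\omega d}.$$

Hence $P_t$ is within $4e^{-\omega d}$ in $L^1$ of a sum $\sum_ih_iP_t^i$ with $0\le h_i\le1$. Convolve with $\varphi_{\tau t}$ and approximate each summand by Lemma 8. The additional error is at most $me^{-c_1d}\le e^{-\omega d}$. The logarithm of the total number of approximants is at most

$$4Ne^{(2\delta+2\omega)d}+2Ne^{(2\delta+(C_0+3)\omega)d}\le Ne^{3\delta d}.\qquad∎$$

### B.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Rescale so that $t_*=1$, and choose $\tau$ with $(1+2\tau)(1+\tau)\le t_0$. Condition $P$ on the ball of radius $b\sqrt d$, where $b=\sqrt2B$. By (3), this changes $P$ by at most $2e^{-d}$ in $L^1$. By Lemma 1(b), the conditioned law has $\mathsf N_{\delta/2}\le N$.

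Apply Proposition 1 with $\delta/4$ in place of $\delta$. Since convolution contracts $L^1$, the densities $P_{t_0}$ are covered by at most $\exp(Ne^{3\delta d/4})$ balls of radius $7e^{-\omega d}$. Form $\mathcal Q_N$ by choosing one member of the class for each ball that contains one. Lemma 2 and (1) finish the proof. ∎

*Proof of Theorem 2.* By (1) and (F1),

$$0\le\ell(\phi_Q,x)\le\frac{|x|^2+B^2d}{t_0},\qquad\mathbb E_P\,\ell(\phi_Q,X_0)=\mathcal L_P(\phi_Q)+I(X_0;X_{t_0}).$$

By (3), these losses have sub-exponential norm $O(d)$. Put $v=\log(2|\mathcal Q_N|)/n\le2e^{-\delta d/4}$. Bernstein's inequality and a union bound show that the largest deviation between empirical and population risk has expectation at most $Cd(\sqrt v+v)$. Hence

$$\mathbb E\,\mathcal L_P(\phi_{\hat Q})\le\min_{Q\in\mathcal Q_N}\mathcal L_P(\phi_Q)+Cde^{-\delta d/8}.$$

Apply Theorem 1. The TV bound follows from (1) and Pinsker's inequality. ∎

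## C The Lower Bound

### C.1 From modes to codes

The transport step in the next proof follows Polyanskiy and Wu [27].

**Lemma 9.** *Fix $B,t$ and $\delta\in(0,1/4)$, and put $b=\sqrt2B$. For large $d$ and every $P\in\mathcal P_B$, there are laws $\nu_1,\dots,\nu_K$ with the following properties, where $C$ depends only on $B$ and $t$.*

*(a) They are supported in one spherical shell of width one inside the ball of radius $b\sqrt d$.*

*(b) $e^{-3\delta d}\mathsf N_\delta(P,t)\le K\le e^{Cd}$, and $\bar\nu=K^{-1}\sum_j\nu_j\le e^{3\delta d}P$.*

*(c) If $J$ is uniform and $X_0\sim\nu_J$, then $I(J;X_t)\ge\log K-C\sqrt\delta\,d$.*

*Proof.* Take sets $A_j,D_j$ that witness a value $N$ in Definition 1. Keep only the points $x\in A_j$ with $|x|\le b\sqrt d$ and $\Pr(X_t\in D_j|X_0=x)\ge e^{-\delta d}/2$. Their total mass is at least $e^{-\delta d}/4$. Restrict them further to the heaviest shell of width one, losing a factor $O(\sqrt d)$, and call the resulting cells $A_j'$.

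Since the $D_j$ are disjoint, the cells of mass at most $w$ have total mass at most

$$2e^{\delta d}\,w\int\sup_{|x|\le b\sqrt d}\varphi_t(y-x)\,dy\le we^{Cd}.$$

We may therefore discard the cells of mass below $e^{-(C+1)d}$. The rest fall into $O(d)$ dyadic classes of mass, and one class has total mass at least $e^{-2\delta d}$.

Let the $\nu_j$ be $P$ conditioned on the $K$ cells of this class. Then $e^{-2\delta d}N\le K\le e^{(C+1)d}$ and $\bar\nu\le2e^{2\delta d}P$. In particular $\mathsf N_\delta(P,t)$ is finite. Taking $N\ge\mathsf N_\delta(P,t)/2$ gives (a) and (b).

For (c), given $(J,X_0)$, let $\tilde Y$ have law $\mathcal N(X_0,tI_d)$ conditioned on $D_J$. This conditioning costs at most $\delta d+1$ in relative entropy, and $\tilde Y$ determines $J$. With $F(j,y)=\log\big((\nu_j)_t(y)/\bar\nu_t(y)\big)$, we get

$$\mathbb EF(J,\tilde Y)\ge I(J;\tilde Y)-\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde Y|J)\,\|\,(\nu_J)_t\big)\ge\log K-\delta d-1.$$

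The gradient $\nabla_yF$ is $t^{-1}$ times a difference of posterior means, so its norm is at most $2b\sqrt d/t$. By (F3), we can couple $\tilde Y$ and $X_t$ given $(J,X_0)$ so that $\mathbb E|\tilde Y-X_t|^2\le2t(\delta d+1)$. Since $I(J;X_t)=\mathbb EF(J,X_t)$, claim (c) follows. ∎

### C.2 Random mixtures are hard to learn

Write $\mathsf I(\mu)=I(X_0;X_{t_0})$ for $X_0\sim\mu$. This is the differential entropy of $\mu_{t_0}$ minus a constant, so it is concave in $\mu$.

**Lemma 10.** *Fix $b,t_0$. Let $\nu$ be a random law on the ball of radius $b\sqrt d$, and let $Q$ be the average of $M$ independent copies of $\nu$. Suppose that $Q\in\mathcal C_d$ with probability $1-o(1)$ and that $n=o(M)$. Then*

$$\inf_{\hat\phi}\sup_{P\in\mathcal C_d}\mathbb E\,\mathcal L_P(\hat\phi)\ge\mathsf I(\mathbb E\nu)-\mathbb E\,\mathsf I(\nu)-\log M-o(d).$$

*Proof.* Project $y+t\hat\phi(y,t)$ onto the ball. For every law on the ball, this does not increase the loss and makes it at most $2b^2d/t_0$. The event $Q\notin\mathcal C_d$ therefore contributes $o(d)$, and it suffices to bound the Bayes risk.

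Reveal which components produced the samples, and reveal those components entirely. Let $\bar Q$ be the conditional mean of $Q$. Minimizing the quadratic loss at each $(y,t)$ shows that the Bayes estimator is $\nabla\bar Q_t/\bar Q_t=\phi_{\bar Q}$. By (1), its risk is $\mathbb E\,\mathsf I(\bar Q)-\mathbb E\,\mathsf I(Q)$.

Since $\bar Q\ge(1-n/M)\mathbb E\nu$, concavity and nonnegativity give $\mathsf I(\bar Q)\ge(1-n/M)\mathsf I(\mathbb E\nu)=\mathsf I(\mathbb E\nu)-o(d)$. The chain rule gives $\mathbb E\,\mathsf I(Q)\le\log M+\mathbb E\,\mathsf I(\nu)$. ∎

### C.3 Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Apply Lemma 9 at time $t_0$, with $\delta\le\varepsilon/10$ so small that $C\sqrt\delta\le\varepsilon/4$. Put $\nu=\nu_J$ and $M=\lceil Ke^{-\varepsilon d/2}\rceil$. Then $n/M\le e^{-\varepsilon d/5}$ and $M\le2Ke^{-\varepsilon d/2}$.

Among $M$ independent draws of $J$, some index appears more than $d$ times with probability at most $K(M/K)^d=o(1)$. Outside this event, $Q\le(dK/M)\bar\nu\le e^{\varepsilon d}P$. By Lemma 10, the minimax risk is at least

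$$I(J;X_{t_0})-\log M-o(d)\ge\varepsilon d/4-o(d).$$

For the TV claim, note that all laws $Q\le e^{\varepsilon d}P$ lie in $\mathcal P_{\sqrt2B}$. Suppose an estimator has TV risk at most $v>0$. Replacing its output by a nearly closest member of the class gives TV risk at most $3v$. By Lemma 2, the corresponding score has risk at most $Cd\sqrt v$. Hence $v\ge c$. ∎

*Proof of Corollary 1.* Theorem 3 gives $\mathsf E(\mathcal C^\varepsilon,t)\ge\mathsf R(\mathcal C,t)-\varepsilon$. For $t_*<t$, Theorem 2 and Lemma 1(c) show that $\lceil e^{3\varepsilon d}\sup_{P\in\mathcal C_d}\mathsf N_{3\varepsilon}(P,t_*)\rceil$ samples suffice for $\mathcal C_d^\varepsilon$. Let $\varepsilon\downarrow0$ and then $t_*\uparrow t$. ∎

*Proof of Corollary 2.* Enlarge $\sigma$ so that $B^2/\sigma^2\le\varepsilon/2$. Let $W$ record the mixture component of $X_0$. If that component is log-concave, let $W$ also record $X_0+\sigma Z'$, with independent Gaussian noise $Z'$. Then $P(\cdot|W)$ always satisfies $\mathrm{LSI}(\sigma^2)$.

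Now take $(J,X_0)$ from Lemma 9 at time $t=t_*$, and generate $W$ from $X_0$ through the same channel. Then $w=I(J;W)\le\log M+\varepsilon d/2$. The chain rule and Lemma 9(b) give

$$\mathbb E\,\mathrm{KL}\big(\nu_J(\cdot|W)\,\|\,P(\cdot|W)\big)\le\log K+3\delta d-w.$$

By (F5) and Lemma 9(c),

$$\log K-C\sqrt\delta\,d\le w+I(J;X_t|W)\le w+\frac{\sigma^2}{\sigma^2+t}\big(\log K+3\delta d-w\big).$$

So $\log K\le w+C'\sqrt\delta\,d$, with $C'$ independent of $\delta$. For small $\delta$ this gives $e^{\delta d}\mathsf N_\delta(P,t_*)\le Me^{\varepsilon d}$, and Theorem 2 applies. ∎

## D Proof of Theorem 4

Rescale so that $\alpha=1$ and $s=1/t_0$. Integrating the sub-Gaussian bound over a Gaussian $u$ gives

$$\mathbb E_Pe^{v|X|^2/2}\le(1-v)^{-d/2},\qquad0<v<1.\tag{9}$$

In particular, $\mathcal S_d\subset\mathcal P_2$.

### D.1 Upper bounds

Corollary 1 gives $\mathsf E(s)\le\mathsf R(s+)$. To bound $\mathsf R$, apply Lemma 9 to $P\in\mathcal S_d$ at time $1/s$. Write $X=X_0\sim\nu_J$, $r=d^{-1}\log K$ and $S=d^{-1}\mathbb E|X|^2$. Since $\bar\nu\le e^{3\delta d}P$, Jensen's inequality and (9) with $v=\sqrt\delta$ give

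$$S\le1+7\sqrt\delta.\tag{10}$$

Let $Y_u=\sqrt uX+Z$, $m_u=\mathbb E[X|J,Y_u]$ and $\iota(u)=I(X;Y_u|J)$. By the Donsker–Varadhan inequality with a linear test function, every law $\mu$ with mean $m$ satisfies $\mathrm{KL}(\mu\|P)\ge|m|^2/2$. Apply this to the law of $X$ given $(J,Y_u)$ and average:

$$\tfrac12\mathbb E|m_u|^2\le\iota(u)+\mathbb E\,\mathrm{KL}(\nu_J\|P)\le\iota(u)+(r+3\delta)d.$$

By (F4), $\iota'(u)\ge(S/2-r-3\delta)d-\iota(u)$. Since $\iota(0)=0$ and $\iota\ge0$,

$$\iota(s)\ge(1-e^{-s})(S/2-r-3\delta)_+\,d.$$

Also $I(J;Y_s)=I(X;Y_s)-\iota(s)$. Lemma 9(c) and (F4) now yield

$$2r+(1-e^{-s})(S-2r)_+\le\log(1+sS)+C\sqrt\delta.$$

Let $d\to\infty$ and then $\delta\to0$. By (10) and compactness, $\mathsf R(s)\le\Gamma(s,1-e^{-s})$. The right side is upper semicontinuous in $s$, so it also bounds $\mathsf R(s+)$. This proves the upper bound in (2).

### D.2 Hard sub-Gaussian instances

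**Lemma 11.** *Fix $\varepsilon\in(0,1)$ and $0\le r<r'$. Let $\nu$ be supported in a shell of width at most one inside $\{|x|^2\le(1-\varepsilon)d\}$, with second moment $Sd$. Suppose that $\mathbb E_\nu e^{\langle u,X\rangle}\le e^{rd+|u|^2/2}$ for all $u$. If $n=o(e^{r'd})$, then the minimax risk over $\mathcal S_d$ is at least*

$$\frac d2\log(1+sS)-\mathsf I(\nu)-r'd-o(d).$$

*Proof.* For a Haar orthogonal matrix $O$, let $\nu^O$ be the law of $\pm OX$ given $O$, where $X\sim\nu$ and the sign is uniform. Let $Q$ be the average of $M=\lceil e^{r'd}\rceil$ independent copies of $\nu^O$.

We have $\mathsf I(\nu^O)\le\mathsf I(\nu)+\log2$. The law $\mathbb E\nu^O$ is rotation invariant and lies on a thin shell, so it is within $O(1)$ of $\mathcal N(0,SI_d)$ in $W_2$. The two laws have the same second moment, so (F1) gives $\mathsf I(\mathbb E\nu^O)=\frac d2\log(1+sS)-O(1)$. By Lemma 10, it remains to show that $Q\in\mathcal S_d$ with probability $1-o(1)$.

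Put $F(u)=e^{-|u|^2/2}\mathbb E_Qe^{\langle u,X\rangle}$. This is an average of $M$ independent variables in $[0,e^{rd}]$. Its mean is at most $e^{-\varepsilon|u|^2/2}$, because the uniform law on a sphere of radius $R$ is $(R/\sqrt d)$-sub-Gaussian. We show that $F\le1$ on three ranges.

- For $|u|\ge2\sqrt d$, this follows from $|X|\le\sqrt d$.
- For $1/d\le|u|\le2\sqrt d$, Bernstein's inequality gives $F(u)\le1-\varepsilon/(4d^2)$ except with probability $\exp(-cd^{-4}e^{(r'-r)d})$. On the ball of radius $2\sqrt d$, $F$ is $3\sqrt d\,e^{rd}$-Lipschitz. A union bound over a net of $e^{O(d^2)}$ points gives $F\le1-\varepsilon/(5d^2)$ on the whole range, with probability $1-o(1)$.
- For $|u|<1/d$, note that $Q$ is symmetric, so its moment generating function is convex in $|u|^2$ along each ray. At $|u|=1/d$ it is at most $e^{1/(2d^2)}(1-\varepsilon/(5d^2))\le1+1/(2d^2)$. Hence it is at most $1+|u|^2/2$ on this range. ∎

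### D.3 Lower bounds

**The lower bound in (2).** We use components supported on affine subspaces. A related code built from random subspaces appears in [28].

Let $(r,S)$ attain $\Gamma(s,\log(1+s))$. We may assume $r>0$, and hence $S>0$. Put $p=(S-2r)_+$ and $q=S-p\le2r$. The function

$$g(v)=\log(1+svS)-vp\log(1+s)$$

is strictly concave, with $g(0)=0$ and $g(1)\ge2r$. For $v\in(0,1)$ we can therefore choose $r'$ with $vr<r'<g(v)/2$.

Let $k=\lfloor vpd\rfloor$. Let $\nu$ be the law of $x_0+U$, where $U$ is uniform on the sphere of radius $\sqrt k$ in a $k$-dimensional subspace, and $x_0$ is orthogonal to that subspace with $|x_0|^2=vqd$. Then

$$\mathbb E_\nu e^{\langle u,X\rangle}\le e^{|x_0|^2/2+|u|^2/2}\le e^{vrd+|u|^2/2},\qquad\mathsf I(\nu)\le\frac k2\log(1+s).$$

For $n=o(e^{r'd})$, Lemma 11 gives risk at least $(g(v)/2-r')d-o(d)$. Thus $\mathsf E(s)\ge r'>vr$. Let $v\uparrow1$.

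**The bound $\mathsf E(s)\ge\mathsf R(s-)$.** Fix $\varepsilon\in(0,1)$ and put $s'=(1-\varepsilon)s$. We may assume $R=\mathsf R(s')>0$. Let $\beta=\min(R/8,\varepsilon R^2/32)$, and take $\delta$ small in terms of $s,\varepsilon,\beta$.

Along a subsequence of dimensions, Lemma 9 at time $1/s'$ gives codes with $d^{-1}\log K\to r_0\ge R-3\delta$. Choose the index $j$ that minimizes $I(X;Y_{s'}|J=j)$. Let $\nu$ be $\nu_j$ scaled by $\sqrt{1-\varepsilon}$, and let $Sd$ be its second moment. By (10), $\nu$ is supported in $\{|x|^2\le(1-\varepsilon/2)d\}$. By Lemma 9(a), Lemma 9(c) and (F4),

$$\frac d2\log(1+sS)-\mathsf I(\nu)\ge(r_0-C\sqrt\delta)d-o(d).$$

By Lemma 9(b), the logarithmic moment generating function of $\nu$ is at most

$$\min\big\{|u|\sqrt d,\ \log K+3\delta d+(1-\varepsilon)|u|^2/2\big\}.$$

Use the first bound when $|u|\le R\sqrt d/2$ and the second otherwise. In both cases the result is at most $(r_0-2\beta)d+|u|^2/2$.

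Lemma 11 with $r'=r_0-\beta$ now gives risk at least $(\beta-C\sqrt\delta)d-o(d)$, which tends to infinity. Hence $\mathsf E(s)\ge R-3\delta-\varepsilon R^2/32$. Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$.

### D.4 Evaluating the bounds

**Claim 1.** Every feasible pair $(r,S)$ in the definition of $\Gamma$ has $2r\le\log(1+s)$. For $\theta>0$, equality requires $S=1$ and $(1-2r)_+=0$. This is possible exactly when $\log(1+s)\ge1$.

**Claim 2.** In this range $S_*\le1$, and the pair $S=2r=S_*$ is feasible for every $\theta$. It remains to prove the matching upper bound.

The slope of $S\mapsto\log(1+sS)$ at $S_*$ is $(1-e^{-S_*})/S_*$, which decreases as $s$ increases. For $s\ge1.4$ we have $S_*>0.63$, so this slope is below $0.742$, while $\theta=1-e^{-s}>0.753$.

If $S\le S_*$, feasibility gives $2r\le\log(1+sS_*)=S_*$. If $S>S_*$ and $2r>S_*$, concavity gives

$$2r+\theta(S-2r)_+\ge2r(1-\theta)+\theta S>S_*+\theta(S-S_*)\ge\log(1+sS),$$

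so the pair is infeasible. Hence $\Gamma(s,1-e^{-s})=S_*/2$.

**Claim 3.** Taking $S=1/2$ in the lower bound gives

$$2\mathsf E(s)\ge\log(1+s/2)-\tfrac12\log(1+s)=s^2/8+O(s^3).$$

Every pair that is feasible for the upper bound satisfies

$$2re^{-s}\le\log(1+sS)-S(1-e^{-s})=\tfrac12s^2S(1-S)+O(s^3)\le s^2/8+O(s^3).$$

This completes the proof of Theorem 4. ∎
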